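# A Telescoping Proof of Superlinear Convergence for Dynamic Mean Shift on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic mean shift is the variant of mean shift in which the shifted points replace the data after every iteration. A theorem of Zhang, Kwok and Tang states that, for a Gaussian population and a Gaussian kernel, it converges superlinearly, whereas standard mean shift converges linearly. Earlier proofs follow eigenvalues or determinants through the iterations. In this paper, we obtain superlinear convergence by expanding one square and summing: each iteration lowers the total variance by at least a fixed multiple of the squared contraction factor, so these factors tend to zero. The argument covers every covariance matrix, every positive definite bandwidth matrix and every starting point, and it needs no eigenvalues, determinants or change of coordinates.

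## 1 Introduction

Mean shift [1, 2] looks for a mode of a density by repeatedly moving a point to a kernel-weighted average of the data. In standard mean shift (SMS), the data stay fixed. In dynamic mean shift (DMS), also called blurring mean shift, the data move by the same rule. Zhang, Kwok and Tang [3, Theorem 1] compared the two for Gaussian data and a Gaussian kernel, in the population (infinite-sample) limit. Their theorem is that SMS has a linear rate and DMS a superlinear one.

The argument in [3] uses two matrix lemmas to study the determinant of the iteration matrix. It then passes from a vanishing determinant to vanishing eigenvalues, which requires further justification in dimension two or more. The simplest proof that we know of is due to Carreira-Perpiñán [4]; see also Chen [5, Section 4] and the account by Yamasaki and Tanaka [6, Section 3.4]. For an isotropic kernel, it diagonalizes the covariance, checks that the covariance stays diagonal, and analyzes the recursion $s\mapsto s^3/(s^2+h^2)$ for the standard deviation along each axis. This even gives cubic convergence. To cover a general bandwidth matrix, as in [3], one must also whiten the kernel and carry the estimates back.

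In this paper, we replace all of these steps by a single inequality. If $\boldsymbol\Sigma_t$ is the covariance of the data, $\mathbf P_t$ is the matrix taking one error to the next, and the bandwidth is at least $h^2\mathbf I$, then

$$2h^2\|\mathbf P_t\|^2\le \operatorname{tr}\boldsymbol\Sigma_t-\operatorname{tr}\boldsymbol\Sigma_{t+1}.$$

The right side telescopes, so $\mathbf P_t\to\mathbf 0$, and this is superlinear convergence. Earlier proofs first show that the data collapse and then deduce the rate. Here it is enough that a variance cannot be negative.

The ingredients are classical. The identity behind the inequality is a rearrangement of the Joseph form of the Kalman covariance update [7]. Telescoping a monotone quantity is also standard, and Comaniciu and Meer [8] used it with the density estimate to bound the step lengths of SMS. Our contribution is the observation that, for DMS, the loss of variance bounds the contraction factors themselves.

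Sections 2 and 3 describe the two algorithms and prove the inequality. Section 4 proves the theorem and two by-products, and Section 5 concludes.

## 2 Standard Mean Shift on Gaussian Data

We write $'$ for the transpose, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The relation $\mathbf A\succeq\mathbf B$ means that $\mathbf A-\mathbf B$ is positive semi-definite.

We work throughout in the model analyzed in [3]. The data are represented by a random vector $\mathbf X\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ in $\mathbb R^d$, where $\boldsymbol\Sigma$ may be singular. The kernel $K$ is the density of $\mathcal N(\mathbf 0,\mathbf H)$, where $\mathbf H$ is positive definite. Fix $h>0$ with $\mathbf H\succeq h^2\mathbf I$. One mean shift step sends $\mathbf x$ to

$$\mathbf{mean}(\mathbf x)=\frac{\mathbb E[\mathbf X\,K(\mathbf x-\mathbf X)]}{f(\mathbf x)},\qquad f(\mathbf x)=\mathbb E[K(\mathbf x-\mathbf X)].$$

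This map is known to be affine [3, 9], for the following reason. The gradient $\nabla K(\mathbf u)=-\mathbf H^{-1}\mathbf u\,K(\mathbf u)$ is bounded, so differentiation under the expectation gives $\mathbf{mean}(\mathbf x)-\mathbf x=\mathbf H\nabla f(\mathbf x)/f(\mathbf x)$. The convolution $f$ is the density of $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma+\mathbf H)$, so $\nabla f(\mathbf x)/f(\mathbf x)=-(\boldsymbol\Sigma+\mathbf H)^{-1}(\mathbf x-\boldsymbol\mu)$. Hence

$$\mathbf{mean}(\mathbf x)-\boldsymbol\mu=\mathbf P(\mathbf x-\boldsymbol\mu),\qquad \mathbf P=\mathbf I-\mathbf H(\boldsymbol\Sigma+\mathbf H)^{-1}=\boldsymbol\Sigma(\boldsymbol\Sigma+\mathbf H)^{-1}.\tag{1}$$

SMS iterates $\mathbf x_{t+1}=\mathbf{mean}(\mathbf x_t)$. Its errors $\mathbf e_t=\mathbf x_t-\boldsymbol\mu$ therefore satisfy $\mathbf e_{t+1}=\mathbf P\mathbf e_t$.

## 3 Dynamic Mean Shift on Gaussian Data

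At each iteration, DMS forms the map $\mathbf{mean}$ from the current data, and applies it both to $\mathbf x_t$ and to the data. By (1), this map is affine and fixes $\boldsymbol\mu$. So the data at time $t$ have a law $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma_t)$, where $\boldsymbol\Sigma_0=\boldsymbol\Sigma$ and

$$\mathbf P_t=\boldsymbol\Sigma_t(\boldsymbol\Sigma_t+\mathbf H)^{-1},\qquad \boldsymbol\Sigma_{t+1}=\mathbf P_t\boldsymbol\Sigma_t\mathbf P_t',\qquad \mathbf e_{t+1}=\mathbf P_t\mathbf e_t.\tag{2}$$

We need only one fact about how the data shrink.

**Proposition 1.** *For the iteration (2) with $\mathbf H\succeq h^2\mathbf I$, and every $t\ge0$,*

$$2h^2\|\mathbf P_t\|^2\le\operatorname{tr}\boldsymbol\Sigma_t-\operatorname{tr}\boldsymbol\Sigma_{t+1}.$$

*Proof.* Put $\mathbf Q_t=\mathbf I-\mathbf P_t$. The equation $\mathbf P_t(\boldsymbol\Sigma_t+\mathbf H)=\boldsymbol\Sigma_t$ says that $\mathbf Q_t\boldsymbol\Sigma_t=\mathbf P_t\mathbf H$. So $\mathbf Q_t\boldsymbol\Sigma_t\mathbf P_t'$ and its transpose both equal $\mathbf P_t\mathbf H\mathbf P_t'$, and

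$$\boldsymbol\Sigma_t=(\mathbf P_t+\mathbf Q_t)\boldsymbol\Sigma_t(\mathbf P_t+\mathbf Q_t)'=\boldsymbol\Sigma_{t+1}+2\mathbf P_t\mathbf H\mathbf P_t'+\mathbf Q_t\boldsymbol\Sigma_t\mathbf Q_t'\succeq\boldsymbol\Sigma_{t+1}+2h^2\mathbf P_t\mathbf P_t'.\tag{3}$$

Take traces and use $\operatorname{tr}(\mathbf P_t\mathbf P_t')\ge\|\mathbf P_t\|^2$. □

***Remark*:** In filtering terms, $\mathbf P_t$ is the Kalman gain for prior covariance $\boldsymbol\Sigma_t$ and noise covariance $\mathbf H$. The identity in (3) is the law of total variance, with the posterior covariance written in Joseph form as $\mathbf Q_t\boldsymbol\Sigma_t\mathbf Q_t'+\mathbf P_t\mathbf H\mathbf P_t'$.

## 4 Convergence Properties

### 4.1 Linear and Superlinear Rates

Convergence is *superlinear* if $\|\mathbf e_{t+1}\|\le c_t\|\mathbf e_t\|$ with $c_t\to0$. This forces $\mathbf e_t\to\mathbf 0$, since eventually $c_t\le1/2$.

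For *linear* convergence, the criterion verified in [3] is $\|\mathbf e_{t+1}\|\le c\|\mathbf e_t\|$ for a constant $c$, which SMS satisfies with $c=\|\mathbf P\|$. We also prove a strict contraction in the kernel's own norm $\|\cdot\|_*$, given by the inner product $\langle\mathbf u,\mathbf v\rangle_*=\mathbf u'\mathbf H^{-1}\mathbf v$. For an isotropic kernel, the two norms give the same error ratios.

**Theorem 1.** *Take a Gaussian population $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, a Gaussian kernel with bandwidth $\mathbf H\succeq h^2\mathbf I$, $h>0$, and any starting point.*

*(a) DMS converges superlinearly to $\boldsymbol\mu$.*

*(b) SMS converges linearly to $\boldsymbol\mu$: there is $c<1$ with $\|\mathbf e_{t+1}\|_*\le c\|\mathbf e_t\|_*$ for all $t$.*

*(c) SMS is not superlinear, unless it is at $\boldsymbol\mu$ after one step.*

*Proof.* (a) Summing Proposition 1 over $t$ and using $\operatorname{tr}\boldsymbol\Sigma_t\ge0$ gives

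$$\sum_{t=0}^\infty\|\mathbf P_t\|^2\le\frac{\operatorname{tr}\boldsymbol\Sigma}{2h^2}.\tag{4}$$

Thus $\|\mathbf P_t\|\to0$, while $\|\mathbf e_{t+1}\|\le\|\mathbf P_t\|\,\|\mathbf e_t\|$ by (2).

(b) Write any $\mathbf e\ne\mathbf 0$ as $\boldsymbol\Sigma\mathbf w+\mathbf H\mathbf w$ with $\mathbf w\neq\mathbf 0$. Then $\mathbf P\mathbf e=\boldsymbol\Sigma\mathbf w$, and

$$\|\mathbf e\|_*^2=\|\mathbf P\mathbf e\|_*^2+2\mathbf w'\boldsymbol\Sigma\mathbf w+\mathbf w'\mathbf H\mathbf w>\|\mathbf P\mathbf e\|_*^2.$$

Let $c$ be the maximum of $\|\mathbf P\mathbf e\|_*$ on the compact set $\|\mathbf e\|_*=1$.

(c) By (1), $\mathbf H^{-1}\mathbf P=\mathbf H^{-1}-(\boldsymbol\Sigma+\mathbf H)^{-1}$ is symmetric. Hence

$$\|\mathbf e_{t+1}\|_*^2=\langle\mathbf e_t,\mathbf e_{t+2}\rangle_*\le\|\mathbf e_t\|_*\|\mathbf e_{t+2}\|_*.$$

If $\mathbf e_1\ne\mathbf 0$, the ratios $\|\mathbf e_{t+1}\|_*/\|\mathbf e_t\|_*$ are therefore positive and nondecreasing. By (b) they tend to a limit in $(0,1)$. Since the two norms are equivalent, the Euclidean ratios also stay away from zero. □

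***Remark*:** Parts (b) and (c) use familiar devices. The first is the calculation showing that a resolvent is firmly nonexpansive [10], and the second is the log-convexity of norms in the power method.

The norm $\|\cdot\|_*$ in (b) cannot in general be replaced by the Euclidean norm. For example, if $\boldsymbol\Sigma=\operatorname{diag}(9,1)$ and $\mathbf H=\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$, then $\mathbf P$ sends $(1,-1)'$ to the longer vector $(3/2,-2/3)'$.

### 4.2 Cubic Rate and Changing Bandwidths

Theorem 1 is now proved. We add that a cubic bound, as first found in [4], also follows without diagonalization.

**Proposition 2.** *Under the assumptions of Theorem 1, the numbers $a_t=\|\boldsymbol\Sigma_t\|/h^2$ for DMS satisfy $a_t\to0$ and $a_{t+1}\le a_t^3$. Moreover, there is a time $\tau$ such that*

$$\|\mathbf e_{\tau+k}\|\le2^{-(3^k-1)/2}\|\mathbf e_\tau\|\qquad\text{for all }k\ge0.$$

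*Proof.* By (2), $a_{t+1}\le\|\mathbf P_t\|^2a_t$, so $a_t\to0$ by (4). Since $\boldsymbol\Sigma_t+\mathbf H\succeq h^2\mathbf I$, its inverse has norm at most $h^{-2}$. Thus $\|\mathbf P_t\|\le a_t$, and so $a_{t+1}\le a_t^3$. Choose $\tau$ with $a_\tau\le1/2$. Then $\|\mathbf P_{\tau+j}\|\le2^{-3^j}$, and we multiply these bounds over $0\le j<k$. □

***Remark*:** Identity (3) concerns a single iteration. Hence Theorem 1(a), the bound (4) and Proposition 2 hold with the same proofs if iteration $t$ uses its own bandwidth $\mathbf H_t$, common to all points, provided that $\mathbf H_t\succeq h^2\mathbf I$ for one fixed $h>0$. In that case there is generally no basis that diagonalizes $\boldsymbol\Sigma,\mathbf H_0,\mathbf H_1,\dots$ together, so the reduction to independent scalar recursions is unavailable. For a fixed bandwidth, that reduction does give the exact asymptotics along each axis, which we have not sought here.

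## 5 Conclusions

For a Gaussian population and a Gaussian kernel, the superlinear convergence of dynamic mean shift comes down to the one-line expansion (3). The initial total variance, divided by $2h^2$, bounds the sum of all the squared contraction factors, and this gives convergence and its rate at once. As with the theorem in [3], these statements concern the population model, and we make no claim about finite samples.
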